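\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathtools}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}

\title{\LARGE \bf
On an Exact Continuous-Time Version of Willems' Lemma\\ and Its Minimal Experiment Length
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper determines when all trajectories of length $T$ of a controllable, finite-dimensional, continuous-time linear time-invariant system are exact superpositions of the time-shifts of one noise-free input-output record. The weight of the superposition, in general a distribution in the shift variable, is independent of time and satisfies no differential equation. Neither the state nor a bound on the system order is needed. For a system with $m$ inputs, a suitable record of length $\tau$ exists if and only if $\tau\geq(m+1)T$. If the inequality is strict, almost every input is suitable, both in the sense of prevalence in $L^1$ and for Wiener measure, and smooth trajectories then have smooth weights. For piecewise absolutely continuous inputs with jumps on a regular grid, and horizons off that grid, a matrix rank condition is necessary and sufficient for all trajectories with input in $W^{1,2}$ to have square-integrable weights.
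\end{abstract}

\section{INTRODUCTION}

The lemma of Willems, Rapisarda, Markovsky and De Moor \cite{Willems} identifies the finite trajectories of a controllable discrete-time linear time-invariant (LTI) system with the image of a Hankel matrix of measured data, provided that the input is persistently exciting. It underlies many methods for data-based feedback design \cite{DePersis} and predictive control \cite{Coulson}; see the survey \cite{Survey}. These methods rely on the representation being exact, and on its parameter being constant in time and otherwise free.

Lopez and M\"uller \cite{LM} obtained an exact representation for continuous-time (CT) systems. Their parameter varies in time and solves a differential equation built from measured states. For a system with $n$ states and $m$ inputs, their input design uses a record of length at least $((m+1)(n+1)-1)T$ to represent the trajectories of length $T$ with piecewise differentiable input. They asked for a version without state measurements, and for exciting inputs that are not piecewise constant.

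Several versions have appeared since. In \cite{LMR}, the state is replaced by derivatives of the input and output up to the system lag, and the parameter again solves a differential equation. An excitation condition on the derivatives of the input \cite{RCW1} leads to the lemmas of \cite{RCW2,Schmitz}, and image representations are computed from such data in \cite{Othmane,Reis}. Derivatives of the data can be moved onto test functions \cite{Wakaiki}. The results closest to the discrete-time statement, and to this paper, are those of L\'opez-Montero \cite{LopezMontero} and of Engeln, Zag\'orowska and van Wingerden \cite{Engeln}. They integrate the shifts of one input-output record against a time-independent weight, and prove that the resulting signals are \emph{dense} in the set of trajectories. Density does not say whether a given trajectory can be represented. Moreover, when the weights are measures and the trajectories are square integrable, compactness prevents the removal of the closure \cite[Rem.~7]{Engeln}.

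In this paper, we replace density by equality, by matching the regularity of the weight to that of the trajectory. For noise-free data of length $\tau$ from a controllable finite-dimensional system, we prove the following.
\begin{enumerate}
\item The integrable trajectories of length $T$ are exactly the integrable superpositions of shifted data with a distributional weight, if and only if the input satisfies an excitation condition. This condition involves neither the system nor its order.
\item Such inputs exist if and only if $\tau\geq(m+1)T$. This threshold is specific to exactness, since density can be achieved for every $\tau>T$ \cite[Thm.~3.17]{LopezMontero}.
\item If $\tau>(m+1)T$, then almost every input, in particular almost every Brownian path, gives an exact representation of all these systems. Smooth trajectories then have smooth weights, so that no signal is differentiated.
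\item For piecewise absolutely continuous inputs with jumps on a regular grid, and $T$ off that grid, all trajectories with input in $W^{1,2}$ have weights in $L^2$ if and only if a Hankel matrix of the jumps has full row rank.
\end{enumerate}
The main difficulty lies in the third statement. It requires solving a system of convolution equations of the first kind on a bounded interval, with a kernel that has no particular structure.

Section \ref{secprel} fixes the notation and recalls the existing results. Section \ref{secmain} studies excitation and proves the main theorem. Section \ref{secdisc} treats inputs with jumps and discusses the scope of the results, and Section \ref{secconc} concludes the paper.

\section{PRELIMINARIES}
\label{secprel}

This section introduces the Hankel operator, a parametrization of state trajectories, and the versions of Willems' lemma that serve for comparison.

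\subsection{Definitions}

Throughout, $T>0$ is the horizon, $\tau>T$ is the length of the data, and $\sigma:=\tau-T$. We write $\partial$ for the distributional derivative, $\mathbf e_l$ for the unit vectors of $\R^m$, $|\cdot|$ for the Euclidean norm, and $W^{k,1}$, $W^{k,2}$ for the Sobolev spaces. Functions in $C^j[0,T]$, $0\le j\le\infty$, are restrictions of $C^j$ functions on $\R$. The subscript $c$ indicates compact support. The Fourier transform is $\hat f(\omega)=\int f(t)e^{-\ii\omega t}dt$, and $\check f(t):=f(-t)$. The letter $c$ denotes positive constants that may change from line to line.

A \emph{weight} is a real scalar distribution $\alpha$ on $\R$ with support in $[0,\sigma]$. Let $z$ be an integrable vector signal on $[0,\tau]$, extended by zero. Its Hankel operator maps a weight to the distribution
\begin{equation*}
H_T(z)\alpha:=(z*\check\alpha)\big|_{(0,T)}.
\end{equation*}
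When $\alpha$ is an integrable function, this reads
\begin{equation}
\big(H_T(z)\alpha\big)(t)=\int_0^{\sigma}z(t+s)\,\alpha(s)\,ds.
\label{hank}
\end{equation}
Thus $t$ plays the role of the row index of a Hankel matrix, and $s$ that of the column index. Derivatives of weights are weights, and
\begin{equation}
\partial\, H_T(z)\alpha=H_T(z)(-\partial\alpha).
\label{der}
\end{equation}
Hence, the range of $H_T(z)$ is invariant under differentiation.

For $u\in L^1((0,\tau);\R^m)$ and $\eta\in C_c^\infty(\R;\Cx^m)$, define the smooth scalar function
\begin{equation*}
(G_u\eta)(s):=\int\eta(t)^\top u(t+s)\,dt.
\end{equation*}
Its Fourier transform is $\hat\eta(-\omega)^\top\hat u(\omega)$. If $\eta$ is supported in $(0,T)$, then
\begin{equation}
\langle H_T(u)\alpha,\eta\rangle=\langle\alpha,G_u\eta\rangle.
\label{dual}
\end{equation}

\subsection{State trajectories of continuous-time systems}

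We study the system
\begin{equation}
\dot x=Ax+Bu,\qquad y=Cx+Du,
\label{sys}
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^m$, $y(t)\in\R^p$ and $n,m\geq1$. An \emph{input-output trajectory} on a compact interval is an integrable pair $(u,y)$ that satisfies (\ref{sys}) almost everywhere for some absolutely continuous $x$. Let $\mathcal R$ be the image of $[B\ AB\ \cdots\ A^{n-1}B]$, and let
\begin{equation*}
\chi(s):=\det(sI-A),\qquad Q(s):=\operatorname{adj}(sI-A)B.
\end{equation*}
Applying $\operatorname{adj}(\partial I-A)$ to the state equation shows that all its distributional solutions satisfy
\begin{equation}
\chi(\partial)x=Q(\partial)u.
\label{cayley}
\end{equation}
We also need the following form of the classical image representation.

\begin{lem}
\label{lemimage}
For every $v\in W^{n,1}((0,T);\R^m)$, the pair
\begin{equation}
\bar u=\chi(\partial)v,\qquad \bar x=Q(\partial)v
\label{image}
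\end{equation}
solves the state equation. Every solution on $[0,T]$ with $\bar u$ integrable and $\bar x(0)\in\mathcal R$ has this form.
\end{lem}
\begin{proof}
The first claim follows from $(sI-A)Q(s)=\chi(s)B$. For the second, write $Q(s)=\sum_{j<n}Q_js^j$. The matrix $Q_{n-1-j}$ equals $A^jB$ plus a linear combination of $B,\ldots,A^{j-1}B$, so the columns of the $Q_j$ span $\mathcal R$. Solve $\chi(\partial)v=\bar u$ with initial values such that $\sum_jQ_jv^{(j)}(0)=\bar x(0)$. Then $Q(\partial)v$ and $\bar x$ solve the same initial value problem.
\end{proof}

\subsection{Existing versions of Willems' lemma}

A sequence $d_1,\ldots,d_{N-1}\in\R^m$ is \emph{persistently exciting} (PE) of order $L$ if the block Hankel matrix
\begin{equation*}
\mathsf H_L(d):=\big[d_{k+j}\big]_{0\le k\le L-1,\ 1\le j\le N-L}
\end{equation*}
has full row rank. For a controllable discrete-time system, an input that is PE of order $L+n$ makes the columns of the input-output Hankel matrix of depth $L$ span the trajectories of length $L$ \cite{Willems}. The main theorem of \cite{LM} can be stated in the following equivalent form.

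\begin{thm}[{\cite[Thm.~2]{LM}}]
\label{thmlm}
Let $u,x,y$ solve (\ref{sys}) on $[0,NT]$, with $u$ continuously differentiable on each interval $[iT,(i+1)T)$. Let $U(t)$, $X(t)$, $Y(t)$ have the columns $u(t+iT)$, $x(t+iT)$, $y(t+iT)$, $0\le i<N$. Assume that $[U(t)^\top\ X(t)^\top]$ has rank $m+n$ for $0\le t<T$. Then $(\bar u,\bar y)$, with $\bar u\in C^1[0,T]$, is a trajectory with initial state $\bar x(0)$ if and only if some $C^1$ function $\alpha:[0,T)\to\R^N$ satisfies $X(0)\alpha(0)=\bar x(0)$ and
\begin{equation*}
U\alpha=\bar u,\qquad Y\alpha=\bar y,\qquad X\dot\alpha=0\qquad\text{on }[0,T).
\end{equation*}
\end{thm}

With time-independent weights, \cite[Thm.~6]{Engeln} shows the following for controllable systems, under an excitation condition that depends on $n$. As $\alpha$ ranges over the finite measures on $[0,\sigma]$, the pairs $(H_T(u)\alpha,H_T(y)\alpha)$ form a dense subset of the square-integrable trajectories. A density theorem that includes infinite-dimensional systems is \cite[Thm.~4.4]{LopezMontero}. Our proofs do not depend on these results.

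\section{AN EXACT WILLEMS' LEMMA FOR CONTINUOUS-TIME SYSTEMS}
\label{secmain}

We first define the excitation condition and determine for which experiment lengths it can hold and for which it is typical. We then derive the representation of system trajectories.

\subsection{Persistence of excitation for CT systems}

A matrix has full row rank when it is surjective. For operators, surjectivity is stronger than density of the range, and it is the property that we retain.

\begin{defn}
\label{defpe}
An input $u\in L^1((0,\tau);\R^m)$ is \emph{exactly exciting} over the horizon $T$ if for every $v\in L^1((0,T);\R^m)$ there is a weight $\alpha$ with $H_T(u)\alpha=v$.
\end{defn}

By restriction, such an input is exactly exciting over every shorter horizon. For $\Delta:=\tau/(m+1)$ and integers $r\geq1$, we will use the signals
\begin{equation}
h_r(t):=\sum_{l=1}^m\frac{(t-l\Delta)^{r-1}}{(r-1)!}\,\mathbf 1_{\{t\geq l\Delta\}}\,\mathbf e_l .
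\label{hr}
\end{equation}
They satisfy $\partial^rh_r=\sum_l\mathbf e_l\delta_{l\Delta}$ on $(0,\tau)$.

\begin{rem}
\label{remstep}
The input $h_1$ is exactly exciting over the horizon $\Delta$. Indeed, given $v$, define $\beta\in L^1(0,m\Delta)$ by $\beta(l\Delta-t):=v_l(t)$ for $0<t<\Delta$. Then $\partial H_\Delta(h_1)\beta=v$, so $\alpha=-\partial\beta$ is a suitable weight.
\end{rem}

The next lemma shows that no input has a longer horizon. Its proof counts degrees of freedom in a frequency band, in the spirit of Landau's density theorem \cite{Landau}. The passage from solvability to an a priori estimate is standard for convolution equations \cite[Ch.~XVI]{Hormander}.

\begin{lem}
\label{lemlength}
Let $u$ be integrable, and let the range of $H_T(u)$ contain $C^\infty([0,T];\R^m)$. Then $\tau\geq(m+1)T$, and $u$ is not of class $C^\infty$ on $(0,\tau)$.
\end{lem}
\begin{proof}
Fix any $\varepsilon>0$. Let $I:=[-\varepsilon,\sigma+\varepsilon]$ and $p_j(\eta):=\|G_u\eta\|_{C^j(I)}$. Let $\mathcal X_j$ be the set of smooth $v$ such that $|\int v^\top\eta|\le j\,p_j(\eta)$ for all $\eta\in C_c^\infty((0,T);\Cx^m)$. These sets are closed, convex and symmetric. Since every weight has finite order, (\ref{dual}) shows that they cover the Fr\'echet space $C^\infty([0,T];\R^m)$. By Baire's theorem, one of them is a neighborhood of zero. Hence, there are $j,k,c$ with $|\int v^\top\eta|\le c\|v\|_{C^k}p_j(\eta)$ for all $v$ and $\eta$. Taking for $v$ the real and imaginary parts of $\eta$ gives
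\begin{equation}
\|\eta\|_2^2\le c\,\|\eta\|_{C^k}\,p_j(\eta).
\label{apriori}
\end{equation}

Suppose that $\sigma<mT$. Choose $\varepsilon,a,b$ and $\kappa>1$ such that $0<a<T$, $\sigma+2\varepsilon<b$ and $\kappa b<ma$. Let $\rho\in C_c^\infty(0,T)$ equal one on an interval of length $a$. Let $\rho_1\in C_c^\infty(\R)$ equal one on $I$ and be supported in an open interval of length $b$. For large $\Omega$, consider
\begin{equation*}
\eta(t)=\rho(t)\sum_{\nu\in(2\pi/a)\Z,\ |\nu|\le\Omega}\xi_\nu e^{\ii\nu t},\qquad\xi_\nu\in\Cx^m,
\end{equation*}
and $f:=\rho_1G_u\eta$. There are $ma\Omega/\pi+O(1)$ free scalars. Requiring $\hat f(\omega)=0$ for all $\omega\in(2\pi/b)\Z$ with $|\omega|\le\kappa\Omega$ imposes only $\kappa b\Omega/\pi+O(1)$ linear conditions. Thus, there is a solution with $\sum|\xi_\nu|^2=1$. It satisfies $\|\eta\|_2^2\geq a$ and $\|\eta\|_{C^k}=O(\Omega^{k+1})$.

Since $\hat u$ is bounded and $\hat\rho,\hat\rho_1$ decay rapidly, for every $M$ and all $|\omega|>\kappa\Omega$ we have
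\begin{align*}
|\hat f(\omega)|&\le c\sum_\nu\int|\hat\rho_1(\omega-\omega')|\,|\hat\rho(-\omega'-\nu)|\,d\omega'\\
&\le c_M\sum_\nu(1+|\omega+\nu|)^{-M}\le c_M'\,\Omega\,|\omega|^{-M}.
\end{align*}
The Fourier series of $f$ with period $b$ therefore gives $p_j(\eta)=O(\Omega^{j+2-M})$ for $M>j+1$. With $M>j+k+3$, this contradicts (\ref{apriori}) as $\Omega\to\infty$.

Finally, suppose that $u$ is smooth on $(0,\tau)$. Take $\varepsilon<T/4$ and $\eta(t)=\rho(t)e^{\ii\Omega t}\mathbf e_1$ with $0\neq\rho\in C_c^\infty(2\varepsilon,T-2\varepsilon)$. Integration by parts gives $p_j(\eta)=O(\Omega^{-M})$ for every $M$, which again contradicts (\ref{apriori}).
\end{proof}

The central technical result of the paper shows that, above this length, exact excitation can fail only exceptionally.

\begin{lem}
\label{lemgeneric}
Let $\tau>(m+1)T$. There is a Borel set $\mathcal G\subset L^1((0,\tau);\R^m)$ of inputs that are exactly exciting over the horizon $T$ such that, for every integrable $u_0$ and every integer $r\geq1$, the set
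\begin{equation*}
\{\lambda\in\R:\ u_0+\lambda h_r\notin\mathcal G\}
\end{equation*}
has Hausdorff dimension zero.
\end{lem}

The idea is as follows. Near a frequency $\nu$, the problem is approximated by a matrix whose size is of order $\log|\nu|$. One approximate annihilator of the data generates a whole subspace of them, which makes a fixed fraction of the singular values small. This forces $-\lambda$ to be very close to an eigenvalue. The use of Jensen's formula and of iterated convolutions as cutoffs is borrowed from the theory of division problems \cite{Ehrenpreis,Hormander}.

\begin{proof}
Rescaling time multiplies $h_r$ by a constant, so we may assume that $\Delta=1$. Then $T=1-2\varepsilon$ with $0<\varepsilon<1/2$, and $\sigma=m+2\varepsilon$.

\textit{Step 1: The set $\mathcal G$}. For $\eta\in C_c^\infty((0,T);\Cx^m)$, let
\begin{equation}
\|\eta\|_{(k)}:=\max_{\omega\in2\pi\Z}\ |\hat\eta(\omega)|\,(1+|\omega|)^{-k}.
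\label{knorm}
\end{equation}
Let $\mathcal G$ be the set of $u$ for which there are positive integers $k,c$ with
\begin{equation}
\|\eta\|_{(k)}\le c\,\|G_u\eta\|_{L^2(0,\sigma)}\quad\text{for all such }\eta.
\label{estimate}
\end{equation}
Since $\|G_u\eta\|_2\le\|u\|_1\|\eta\|_2$, this is a countable union of closed subsets of $L^1$.

Let $u$ satisfy (\ref{estimate}), and let $v\in C^{k+2}[0,T]$. Extend $v$ to a $C^{k+2}$ function of period one. Its Fourier coefficients are $O((1+|\omega|)^{-k-2})$, so $|\int v^\top\eta|\le c_v\|\eta\|_{(k)}$. Thus $G_u\eta\mapsto\int v^\top\eta$, for real $\eta$, is a well-defined bounded functional on a subspace of $L^2(0,\sigma)$. It is represented by some $\alpha\in L^2(0,\sigma)$, and $H_T(u)\alpha=v$ by (\ref{dual}). Every integrable function is a derivative of order $k+3$ of such a $v$. By (\ref{der}), $u$ is exactly exciting.

\textit{Step 2: Finite-rank operators}. Fix $u_0$ and $r$, and let $u=u_0+\lambda h_r$. For $\psi\in C_c^\infty((0,1);\Cx^m)$, define
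\begin{equation*}
(K_u\psi)_l(t):=(\partial^rG_u\psi)(l-t),\quad 0<t<1,\ \ 1\le l\le m.
\end{equation*}
For $0<s<m$ we have $(\partial^rG_{h_r}\psi)(s)=\sum_l\psi_l(l-s)$, so $K_{h_r}$ is the identity. With $K:=K_{u_0}$, it follows that
\begin{equation}
\|(\lambda+K)\psi\|_2=\|\partial^rG_u\psi\|_{L^2(0,m)}.
\label{pencil}
\end{equation}
Fourier inversion gives
\begin{equation}
(K\psi)(t)=\int_\R e^{\ii\omega t}\,\Phi(\omega)\hat\psi(\omega)\,d\omega,
\label{symbol}
\end{equation}
where row $l$ of $\Phi(\omega)$ is $(2\pi)^{-1}(-\ii\omega)^re^{-\ii\omega l}\hat u_0(-\omega)^\top$. In particular, $\|\Phi(\omega)\|\le c|\omega|^r$. Set
\begin{equation*}
\Gamma:=32e^2/\varepsilon^2,\qquad J:=\lceil e^2\Gamma\rceil,\qquad M:=mJ+1,
\end{equation*}
and fix $0<\theta\le1/(12M(r+2))$. For integers $q\geq1$, let $\Omega_q:=e^{\theta q}+\Gamma q$. For any fixed $c$ and all large $q$,
\begin{equation}
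c\,\Omega_q^{r+1}\le e^{(r+2)\theta q}\le e^{q/2}.
\label{absorb}
\end{equation}

For $\nu\in2\pi\Z$ with $|\nu|\le e^{\theta q}$, define an operator $F_{q,\nu}$ on $L^2((0,1);\Cx^m)$ by
\begin{equation*}
(F_{q,\nu}\psi)(t):=\int_{|\omega-\nu|\le\Gamma q}e^{\ii\omega t}\,\Phi(\omega)\,(\Pi\hat\psi)(\omega)\,d\omega,
\end{equation*}
where $\Pi\hat\psi$ is the Taylor polynomial of $\hat\psi$ at $\nu$ of degree $Jq-1$. Its rank is at most $mJq$. The function $\hat\psi$ and all its derivatives are bounded on $\R$ by $\|\psi\|_2$. Hence, for $|\omega-\nu|\le\Gamma q$,
\begin{equation}
|(\hat\psi-\Pi\hat\psi)(\omega)|\le\frac{(\Gamma q)^{Jq}}{(Jq)!}\|\psi\|_2\le e^{-q}\|\psi\|_2,
\label{taylor}
\end{equation}
where we used $(Jq)!\geq(Jq/e)^{Jq}$. Consequently, $\|F_{q,\nu}\|\le c\,\Omega_q^{r+1}$.

Let $Z_q$ be the set of real $\lambda$ such that, for at least one of these $\nu$, the distance from $-\lambda$ to the spectrum of $F_{q,\nu}$ is at most $e^{-q/(4M)}$. Each spectrum has at most $Mq$ points. Thus, $Z_q$ is covered by at most $2Mqe^{\theta q}$ intervals of length $2e^{-q/(4M)}$. The $s$-th powers of these lengths have a finite sum over all $q$ when $s>4M\theta$. Therefore, the set $Z^\theta$ of points that belong to infinitely many $Z_q$ has Hausdorff dimension at most $4M\theta$. Since $\theta$ can be arbitrarily small, it suffices to prove that $u\in\mathcal G$ whenever $\lambda\notin Z^\theta$.

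\textit{Step 3: A subspace generated by one test function}. Fix $\lambda\notin Z^\theta$, an integer $k\geq\theta^{-1}\log(e\Gamma)$, and $\rho\in C_c^\infty(0,\varepsilon)$ with $\int\rho=1$. From now on, the constants $c$ and the meaning of ``large $q$'' may depend on all quantities fixed so far. They do not depend on $\eta$, $\nu$ or the polynomial $P$ below, and $c$ does not depend on $q$.

Let $0\neq\eta\in C_c^\infty((0,T);\Cx^m)$, let $\nu$ attain the maximum in (\ref{knorm}), and normalize $\eta$ so that $|\hat\eta(\nu)|=1$. Then
\begin{equation*}
|\hat\eta(\omega)|\le\Big(\frac{1+|\omega|}{1+|\nu|}\Big)^k\le(1+|\omega-\nu|)^k,\quad\omega\in2\pi\Z.
\end{equation*}
Let $\rho_\nu(t):=e^{\ii\nu t}\rho(t)$ and $\eta_1:=\rho_\nu*\eta$. This function is supported in $(0,1-\varepsilon)$, and $\hat\eta_1(\nu)=\hat\eta(\nu)$. Its Fourier series on $(0,1)$ gives
\begin{equation}
\sup_\R|\hat\eta_1|\le\|\eta_1\|_\infty\le\sum_{\omega\in2\pi\Z}|\hat\rho(\omega)|(1+|\omega|)^k=c.
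\label{eta1}
\end{equation}

Take a large $q$ with $|\nu|\le e^{\theta q}$, and write $F:=F_{q,\nu}$. Let $b$ be the convolution of $2q$ copies of the uniform probability density on $[0,\varepsilon/(2q)]$. The derivative of each factor has total variation $4q/\varepsilon$. Thus, $b$ is supported in $[0,\varepsilon]$, $\hat b(0)=1$, and
\begin{equation}
|\hat b(\omega)|\le\Big(\frac{4q}{\varepsilon|\omega|}\Big)^{2q},\qquad\|\partial^jb\|_1\le\Big(\frac{4q}{\varepsilon}\Big)^j
\label{spline}
\end{equation}
for real $\omega\neq0$ and $0\le j<2q$. For a complex polynomial $P$ of degree less than $q$, let $|P|$ be the sum of the moduli of its coefficients, and define
\begin{equation*}
\mu_P(t):=e^{\ii\nu t}\big(P(-\ii\partial/q)b\big)(t),\qquad\psi_P:=\mu_P*\eta_1.
\end{equation*}
Then $\psi_P\in C_c^\infty((0,1);\Cx^m)$ and
\begin{equation}
\hat\psi_P(\nu+qz)=P(z)\,\hat b(qz)\,\hat\eta_1(\nu+qz),\quad z\in\Cx.
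\label{psihat}
\end{equation}
We prove three estimates for these functions.

First, the scalar entire function $f(z):=\hat b(qz)\,\hat\eta(\nu)^*\hat\eta_1(\nu+qz)$ satisfies $f(0)=1$. By Jensen's formula, the mean of $\log|f|$ over the unit circle is nonnegative. Jensen's and Vieta's formulas also give Mahler's inequality: the mean of $\log|P(z)|$ over that circle is at least $\log(2^{-q}|P|)$. On the other hand, for $|z|=1$,
\begin{equation*}
|P(z)f(z)|\le|\hat\psi_P(\nu+qz)|\le e^q\|\psi_P\|_2,
\end{equation*}
because $\psi_P$ is supported in $(0,1)$. Taking logarithmic means yields
\begin{equation}
|P|\le(2e)^q\|\psi_P\|_2.
\label{lower}
\end{equation}
In particular, the functions $\psi_P$ form a space $V$ of dimension $q$.

Second, let $\omega$ be real with $|\omega-\nu|=\Gamma q\zeta$ and $\zeta\geq1$. Then $|\omega|\le\Omega_q\zeta$, and (\ref{eta1})--(\ref{lower}) give
\begin{equation*}
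|\hat\psi_P(\omega)|\le c|P|(\Gamma\zeta)^q\Big(\frac{4}{\varepsilon\Gamma\zeta}\Big)^{2q}\le c\,(e\zeta)^{-q}\|\psi_P\|_2.
\end{equation*}
Use this bound in (\ref{symbol}) for $|\omega-\nu|\geq\Gamma q$, and use (\ref{taylor}) for the remaining $\omega$. With (\ref{absorb}), we obtain for large $q$
\begin{align}
\|(K-F)\psi_P\|_2&\le\frac{c\,\Omega_q^{r+1}}{e^{q}}\Big(1+\int_1^\infty\!\zeta^{r-q}d\zeta\Big)\|\psi_P\|_2\nonumber\\
&\le e^{-q/2}\|\psi_P\|_2.
\label{approx}
\end{align}

Third, $\psi_P=g*\eta$ with $g:=\mu_P*\rho_\nu\in C_c^\infty(0,2\varepsilon)$, so that
\begin{equation*}
(G_u\psi_P)(s)=\int_0^{2\varepsilon}g(t)\,(G_u\eta)(s+t)\,dt.
\end{equation*}
By (\ref{spline}), (\ref{lower}) and (\ref{absorb}),
\begin{align*}
\|\partial^rg\|_1&\le\|\mu_P\|_1\|\partial^r\rho_\nu\|_1\le c\,\Omega_q^r(4/\varepsilon)^q|P|\\
&\le(8e^{3/2}/\varepsilon)^q\|\psi_P\|_2\le\Gamma^q\|\psi_P\|_2.
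\end{align*}
Since $m+2\varepsilon=\sigma$, Minkowski's inequality and (\ref{pencil}) imply
\begin{equation}
\|(\lambda+K)\psi_P\|_2\le\Gamma^q\,\|G_u\eta\|_{L^2(0,\sigma)}\,\|\psi_P\|_2.
\label{small}
\end{equation}

\textit{Step 4: A determinant bound}. Suppose that $\|G_u\eta\|_{L^2(0,\sigma)}\le(e\Gamma)^{-q}$. For large $q$, (\ref{approx}) and (\ref{small}) give
\begin{equation*}
\|(\lambda+F)\psi\|_2\le e^{-q/3}\|\psi\|_2\qquad\text{for all }\psi\in V.
\end{equation*}
Moreover, $\|\lambda+F\|\le e^{(r+2)\theta q}$ by (\ref{absorb}). The space $V':=V+\operatorname{im}F$ is invariant under $F$ and has dimension at most $Mq$. Complete an orthonormal basis of $V$ to one of $V'$. Hadamard's inequality yields
\begin{equation*}
\big|\det\big((\lambda+F)|_{V'}\big)\big|\le e^{-q^2/3}\,e^{M(r+2)\theta q^2}\le e^{-q^2/4}.
\end{equation*}
Hence, $\lambda+F$ has an eigenvalue of modulus at most $e^{-q/(4M)}$, that is, $\lambda\in Z_q$. Since $\lambda\notin Z^\theta$, this is impossible for large $q$.

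Thus, there is $q_0$, independent of $\eta$, such that $\|G_u\eta\|_{L^2(0,\sigma)}>(e\Gamma)^{-q}$ whenever $q\geq q_0$ and $|\nu|\le e^{\theta q}$. The choice $q=q_0+\lceil\theta^{-1}\log(1+|\nu|)\rceil$ gives
\begin{equation*}
\|G_u\eta\|_{L^2(0,\sigma)}\geq\frac{(1+|\nu|)^{-k}}{(e\Gamma)^{q_0+1}}=\frac{\|\eta\|_{(k)}}{(e\Gamma)^{q_0+1}}.
\end{equation*}
This proves (\ref{estimate}), so $u\in\mathcal G$.
\end{proof}

\subsection{Willems' lemma for continuous-time systems}

Definition \ref{defpe} allows distributional weights. The next lemma shows that any margin in the horizon provides regular weights for regular signals.

\begin{lem}
\label{lemsmooth}
Let $u$ be exactly exciting over a horizon $T'>T$. There is an integer $k$ such that, for $0\le j\le\infty$, every $v\in C^{j+k}([0,T];\R^m)$ equals $H_T(u)\beta$ for some $\beta\in C_c^j(0,\sigma)$.
\end{lem}
\begin{proof}
Let $\varepsilon:=(T'-T)/4$, $t_0\in[0,T]$ and $1\le l\le m$. The distribution $\mathbf e_l\delta_{t_0+2\varepsilon}$ is the derivative of an integrable function on $(0,T')$, so it lies in the range of $H_{T'}(u)$. Translating its weight by $2\varepsilon$ gives a distribution $E$, supported in $[2\varepsilon,\sigma-2\varepsilon]$, such that
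\begin{equation*}
u*\check E=\mathbf e_l\delta_{t_0}\qquad\text{on }(-2\varepsilon,T+2\varepsilon).
\end{equation*}
If $f$ is a continuous scalar function supported in $[-\varepsilon,\varepsilon]$, then $E*\check f$ is supported in $[\varepsilon,\sigma-\varepsilon]$ and
\begin{equation*}
H_T(u)(E*\check f)=\mathbf e_lf(\cdot-t_0).
\end{equation*}
Extend $v$ to a $C^{j+k}$ function on $\R$. A fixed smooth partition of unity writes $v$ on $[0,T]$ as a finite sum of terms $\mathbf e_lf(\cdot-t_0)$ with $f\in C^{j+k}$. The finitely many distributions $E$ involved do not depend on $v$. If $k$ is the largest of their orders, each $E*\check f$ is of class $C^j$, and $\beta$ can be taken as their sum.
\end{proof}

We can now state the main theorem. Following \cite{HSY}, a subset of a Banach space is \emph{prevalent} if it contains a Borel set all of whose translates have full measure for one compactly supported probability measure.

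\begin{thm}
\label{thmmain}
Let $(u,y)$ be an input-output trajectory of (\ref{sys}) on $[0,\tau]$ with initial state $x(0)$, and let $0<T<\tau$. Assume that $(A,B)$, or merely $(A,[B\ \,x(0)])$, is controllable.
\begin{enumerate}
\item[(a)] Let $u$ be exactly exciting over the horizon $T$. Then integrable signals $\bar u,\bar y$ on $[0,T]$ form an input-output trajectory of (\ref{sys}) if and only if there is a weight $\alpha$ such that
\begin{equation}
\begin{bmatrix}H_T(u)\\H_T(y)\end{bmatrix}\alpha=\begin{bmatrix}\bar u\\\bar y\end{bmatrix}.
\label{main}
\end{equation}
Conversely, this equivalence implies that $u$ is exactly exciting over the horizon $T$.
\item[(b)] Let $u$ be exactly exciting over some horizon $T'>T$. There is an integer $k$, depending only on $u$, $T$ and $T'$, such that every trajectory with $\bar u\in C^{j+k}[0,T]$, $0\le j\le\infty$, satisfies
\begin{equation}
\begin{bmatrix}\bar u(t)\\\bar y(t)\end{bmatrix}=\int_0^{\tau-T}\begin{bmatrix}u(t+s)\\y(t+s)\end{bmatrix}\alpha(s)\,ds
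\label{mainint}
\end{equation}
on $[0,T]$ for some $\alpha\in C_c^j(0,\tau-T)$.
\item[(c)] If $\tau\geq(m+1)T$, the hypothesis of (a) holds for $u=h_1$. If $\tau<(m+1)T$, then, whatever the input $u$, some smooth trajectory has no representation (\ref{main}).
\item[(d)] If $\tau>(m+1)T$, the hypotheses of (a) and (b) hold for almost every input, in each of the following senses. For every integrable $u_0$ and $r\geq1$, they hold for $u_0+\lambda h_r$ with $\lambda$ outside a set of Hausdorff dimension zero. They hold on a prevalent subset of $L^1(0,\tau)$, and of $C^j[0,\tau]$ for each finite $j$. They hold almost surely for a standard $m$-dimensional Brownian motion. The exceptional sets do not depend on the system, its order or its initial state.
\end{enumerate}
\end{thm}
\begin{proof}
\textit{(a), Sufficiency}. Let $x$ be the state of the measured trajectory, and let $\alpha$ be any weight. For $\varphi\in C_c^\infty(0,T)$, we have $\langle H_T(z)\alpha,\varphi\rangle=\int z\,(\alpha*\varphi)$, where $\alpha*\varphi\in C_c^\infty(0,\tau)$. Testing (\ref{sys}) against $\alpha*\varphi$ shows that $H_T(u)\alpha$, $H_T(x)\alpha$ and $H_T(y)\alpha$ solve (\ref{sys}) on $(0,T)$ in the sense of distributions. If $\bar u=H_T(u)\alpha$ is integrable, then $H_T(x)\alpha$ differs from $\int_0^te^{A(t-s)}B\bar u(s)\,ds$ by a distributional solution of the homogeneous equation, which has the form $e^{At}\xi$. Thus $H_T(x)\alpha$ is absolutely continuous on $[0,T]$, and $(\bar u,H_T(y)\alpha)$ is a trajectory.

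\textit{(a), Necessity}. Let $(\bar u,\bar y)$ be a trajectory with state $\bar x$, and assume first that $\bar x(0)\in\mathcal R$. Take $v$ as in Lemma \ref{lemimage} and a weight $\beta$ with $H_T(u)\beta=v$. Define
\begin{equation}
\alpha:=\chi(-\partial)\beta.
\label{filter}
\end{equation}
By (\ref{der}), $H_T(u)\alpha=\chi(\partial)v=\bar u$. The pair $(v,H_T(x)\beta)$ solves the state equation, so (\ref{cayley}) gives
\begin{equation*}
H_T(x)\alpha=\chi(\partial)H_T(x)\beta=Q(\partial)v=\bar x.
\end{equation*}
Therefore, $H_T(y)\alpha=C\bar x+D\bar u=\bar y$.

For general $\bar x(0)$, consider the subspace of vectors $\int e^{As}x(0)\gamma(s)\,ds$ with $\gamma\in C_c^\infty(0,\sigma)$. A vector $\xi$ is orthogonal to it exactly when $\xi^\top e^{As}x(0)$ vanishes identically. Hence, this subspace is the span of the vectors $A^jx(0)$, $j\geq0$, and together with $\mathcal R$ it spans $\R^n$. Since $x(s)-e^{As}x(0)\in\mathcal R$, there is $\gamma$ with $\bar x(0)-\int x(s)\gamma(s)\,ds\in\mathcal R$. Subtracting the smooth trajectory generated by $\gamma$ reduces the claim to the first case.

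The converse in (a) holds because every integrable $\bar u$ is the input of a trajectory.

\textit{(b)}. Take $k$ from Lemma \ref{lemsmooth} and repeat the construction. The solution of $\chi(\partial)v=\bar u$ is of class $C^{j+k+n}$, so $\beta$ can be chosen in $C_c^{j+n}(0,\sigma)$. Then (\ref{filter}) lies in $C_c^j(0,\sigma)$, as does $\gamma$.

\textit{(c)}. This follows from Remark \ref{remstep} and Lemma \ref{lemlength}, since every smooth input generates a smooth trajectory.

\textit{(d)}. Apply Lemma \ref{lemgeneric} with a horizon $T'$ such that $T<T'<\tau/(m+1)$. This gives the first claim. In particular, the complement of the Borel set $\mathcal G$ meets every line parallel to $h_r$ in a Lebesgue null set. Prevalence follows by using the uniform measure on $\{\lambda h_r:0\le\lambda\le1\}$, with $r=j+2$ in the case of $C^j$.

For a Brownian motion $u$, define the Wiener integral $\lambda:=\|\dot h_2\|_2^{-2}\int_0^\tau\dot h_2^\top du$, and let $u_0:=u-\lambda h_2$. We have $\mathbb E[\lambda u(t)]=h_2(t)\,\mathbb E[\lambda^2]$. Thus, $u_0$ and $\lambda$ are jointly Gaussian and uncorrelated, hence independent. Since $\lambda$ has a density, Fubini's theorem shows that $u\in\mathcal G$ almost surely. Finally, the definition of $\mathcal G$ does not involve the system.
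\end{proof}

\begin{rem}
Eliminating the state with the characteristic polynomial is a familiar device in discrete time; see, e.g., the constructive proof in \cite{Berberich}. There, the filter occupies $n$ additional samples. In (\ref{filter}) it is a differential operator, which does not enlarge the support of the weight. This is why the order $n$ does not affect the experiment length. The relaxation of controllability by means of $x(0)$ follows the discrete-time idea of \cite{Yu}.
\end{rem}

\section{DISCUSSION}
\label{secdisc}

\subsection{On data with piecewise continuous inputs}

Lemma \ref{lemgeneric} gives no test for an individual input, and the integer $k$ that it produces is large. For inputs with jumps on a regular grid, both drawbacks can be removed. The value of jumps for identifiability is known from time-delay systems \cite{Orlov}. Also, \cite[Sec.~4]{Engeln} represents the responses of a first-order system to a sinusoid exactly from one step response.

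In this subsection, $\Delta>0$ is arbitrary and $\tau=N\Delta$. We assume that $u$ belongs to $W^{1,1}$ on each interval $(i\Delta,(i+1)\Delta)$, $0\le i<N$, and denote its jumps by
\begin{equation*}
d_i:=u(i\Delta^+)-u(i\Delta^-),\qquad i=1,\ldots,N-1.
\end{equation*}

\begin{thm}
\label{thmjump}
Let $(A,B)$ be controllable, let $(u,y)$ be a trajectory with such an input, and let $(L-1)\Delta<T<L\Delta$ for an integer $1\le L<N$. Then every trajectory with $\bar u\in W^{1,2}(0,T)$ has a representation (\ref{mainint}) with $\alpha\in L^2(0,\sigma)$ if and only if $d_1,\ldots,d_{N-1}$ is PE of order $L$. In that case, $u$ is exactly exciting over the horizon $T$, and $\alpha$ can be chosen linearly in $(\bar u,\bar x(0))$ with
\begin{equation}
\|\alpha\|_2\le c\,\big(\|\bar u\|_{W^{1,2}}+|\bar x(0)|\big),
\label{bound}
\end{equation}
where $c$ depends only on the system, the experiment and $T$.
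\end{thm}
\begin{proof}
Let $g\in L^1$ be the almost everywhere derivative of $u$. For $\alpha\in L^2(0,\sigma)$, extended by zero, we have $\partial H_T(u)\alpha=S\alpha+H_T(g)\alpha$, where
\begin{equation*}
(S\alpha)(t):=\sum_{i=1}^{N-1}d_i\,\alpha(i\Delta-t),\qquad0<t<T.
\end{equation*}
The operator $H_T(g):L^2\to L^2$ is compact. Indeed, it is Hilbert--Schmidt for continuous $g$, and its norm is at most $\|g\|_1$. Let $s_0:=T-(L-1)\Delta$. For $0<s<s_0$,
\begin{equation}
\big[(S\alpha)(s+k\Delta)\big]_{k=0}^{L-1}=\mathsf H_L(d)\,\big[\alpha(j\Delta-s)\big]_{j=1}^{N-L}.
\label{fiber}
\end{equation}
For $s_0<s<\Delta$, the same identity holds with $L-1$ in place of $L$ (with no rows if $L=1$). Up to finitely many points, each argument of $\alpha$ and of $S\alpha$ occurs exactly once in these identities. If $\mathsf H_L(d)$ has full row rank, then so does $\mathsf H_{L-1}(d)$, and $S$ is surjective. Otherwise, the range of $S$ has infinite codimension.

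We use the following fact: if a bounded operator between Hilbert spaces has closed range of finite codimension, then so does every compact perturbation of it \cite[Thm.~IV.5.26]{Kato}.

\textit{Necessity}. If all the trajectories in question are represented, then $S+H_T(g)$ is surjective. Hence, the range of $S$ has finite codimension, and $\mathsf H_L(d)$ has full row rank.

\textit{Sufficiency}. Let $\mathcal X_T$ be the Hilbert space of solutions $(\bar u,\bar x)$ of the state equation on $[0,T]$ with $\bar u\in W^{1,2}$. It has the coordinates $(\partial\bar u,\bar u(0),\bar x(0))\in L^2\times\R^{m+n}$. In these coordinates, the bounded map
\begin{equation}
L^2(0,\sigma)\to\mathcal X_T,\qquad\alpha\mapsto\big(H_T(u)\alpha,H_T(x)\alpha\big)
\label{joint}
\end{equation}
is a compact perturbation of $\alpha\mapsto(S\alpha,0,0)$. Its range $\mathcal V_T$ is therefore closed and has finite codimension. The same holds for a fixed horizon $T'\in(T,L\Delta)$.

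Let $f$ be a continuous linear functional on $\mathcal X_T$ that vanishes on $\mathcal V_T$. For $0\le a\le T'-T$ and $w\in\mathcal X_{T'}$, define $f_a(w):=f(w(a+\cdot)|_{[0,T]})$. Translating the weight by $a$ shows that $f_a$ vanishes on $\mathcal V_{T'}$. Thus, all $f_a$ lie in a finite-dimensional space, and there is a nontrivial relation $\sum_ic_if_{a_i}=0$ with distinct $a_i$.

By Lemma \ref{lemimage}, $\Psi v:=(\chi(\partial)v,Q(\partial)v)$ defines a bounded map from $W^{n+1,2}$ onto $\mathcal X_T$. Evaluating the relation on the solution (\ref{image}) generated on $[0,T']$ by $v(t)=e^{st}\mathbf e_l$ gives
\begin{equation*}
\Big(\sum_ic_ie^{sa_i}\Big)\,f\big(\Psi(e^{s\,\cdot}\mathbf e_l)\big)=0,\qquad s\in\R.
\end{equation*}
The first factor has isolated zeros, so the second vanishes identically by continuity. Differentiating with respect to $s$ at zero shows that $f\circ\Psi$ vanishes on all polynomials, which are dense in $W^{n+1,2}$. Hence $f=0$, and $\mathcal V_T=\mathcal X_T$.

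A bounded right inverse of (\ref{joint}) gives (\ref{bound}). Exact excitation follows from (\ref{der}), since every integrable function is the second derivative of a function in $W^{1,2}$.
\end{proof}

The behavior of $u$ between its jumps is arbitrary within $W^{1,1}$. In particular, the condition is unaffected by adding a linear state feedback to a piecewise constant excitation.

\subsection{On the relation to time-varying parameters}

The inputs designed for Theorem \ref{thmlm} in \cite[Lemma~1]{LM} are constant on intervals of length $\Delta$, and their values are PE of order $n+1$. With state measurements and a nonresonance assumption on $\Delta$, they represent trajectories of length $\Delta$. Subtracting consecutive block rows shows that their jumps are PE of order $n$. For the horizon $n\Delta$, identity (\ref{fiber}) holds with $L=n$ for all $0<s<\Delta$, so $S$ maps $L^1$ onto $L^1$. Since $g=0$, these inputs are exactly exciting over that horizon. By Theorem \ref{thmmain}, the same experiment therefore represents all integrable trajectories of length $n\Delta$, without state measurements and for every $\Delta$.

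Theorem \ref{thmmain} does not apply to every data set that satisfies the rank condition of Theorem \ref{thmlm}, because that condition can hold for $C^\infty$ inputs. By Lemma \ref{lemlength}, this cannot be avoided: with time-independent weights, $C^\infty$ data fail to represent even all smooth trajectories. For $\tau>(m+1)T$, however, Theorem \ref{thmmain}(d) makes any input exactly exciting by a perturbation that is arbitrarily small in a prescribed $C^j$ norm.

\subsection{Practical considerations}

The polynomial $\chi$ is used only to prove that a weight exists. To simulate a trajectory from its input $\bar u$ on $[0,T]$ and its output on an initial interval $[0,\varepsilon]$, it suffices to solve the linear equations
\begin{equation*}
H_T(u)\alpha=\bar u\ \text{ on }(0,T),\qquad H_T(y)\alpha=\bar y\ \text{ on }(0,\varepsilon),
\end{equation*}
which involve only known signals. Under the hypotheses of Theorem \ref{thmmain}(a), a solution exists. For every solution, $H_T(y)\alpha-\bar y$ is a free response $Ce^{At}\xi$ that vanishes on $(0,\varepsilon)$, and hence on all of $(0,T)$.

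These statements concern exact data. For a trajectory of low regularity, the weight may be a distribution of positive order, and evaluating (\ref{main}) then amounts to differentiating an integral of the data. For a square-integrable weight, an error $e_y$ in the recorded output changes the output in (\ref{mainint}) by at most $\|e_y\|_2\|\alpha\|_2$ at each time. In the setting of Theorem \ref{thmjump}, this quantity is controlled by (\ref{bound}).

\section{CONCLUSIONS}
\label{secconc}

We characterized the inputs for which one noise-free input-output record of a controllable CT-LTI system represents all trajectories of length $T$ exactly, with a time-independent distributional weight. The shortest such record has length $(m+1)T$, whatever the order of the system. For every greater length, almost every input is suitable, and smooth trajectories are ordinary integrals of the shifted data.

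Two questions remain open. The first is whether almost every input is exactly exciting at the critical length $\tau=(m+1)T$. The second is the smallest loss of derivatives $k$ for a Brownian input, which is relevant to the sensitivity of the representation to measurement noise.

\end{document}
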